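# Gaussian equivalence for the diffusion coefficient down to smoothness one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional diffusion is observed at the times $i/n$ of the unit interval. Its space-dependent diffusion coefficient $\sigma$ equals one outside a compact interval $D$, and $\log\sigma$ ranges over a Hölder ball of order $s$. The drift is zero, or unknown in a bounded set of Lipschitz functions. We condition on the path covering $D$. We show that this experiment is asymptotically equivalent, in Le Cam's sense, to an explicit conditionally Gaussian experiment if and only if $s>1/2$. In that experiment the design is a local time, and $1/\sigma$ is seen through a filter acting at the scale $n^{-1/2}$. The usual white noise model, which has no filter, is equivalent to the diffusion if and only if $s>1$.

*Keywords:* asymptotic equivalence; diffusion processes; Le Cam distance; local time; martingale embedding; nonparametric regression

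## 1. Introduction

### 1.1. Motivation

Let $X$ solve

$$dX_t=b(t,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\quad t\in[0,1],\tag{1.1}$$

and suppose that $X^{(n)}=(X_{i/n},\,0\le i\le n)$ is observed. Parametric inference on $\sigma$ goes back to Dohnal (1987) and Genon-Catalot and Jacod (1993). The nonparametric theory rests on an analogy: the normalized squared increments behave like regression data with mean $\sigma^2$, and the local time of $X$ acts as the design density. Florens-Zmirou (1993) and Jacod (2000) built kernel estimators on this idea. Hoffmann (1999) used it to obtain the minimax $L_p$ rate $n^{-s/(1+2s)}$, conditionally on a lower bound for the local time. His upper bound holds for $s>1+1/p$ and his lower bound for $s>2$. For later work on rates, see Chorowski (2018) and Ella-Mintsa (2025).

Equal rates do not tell us whether the analogy is exact, that is, whether every decision problem with bounded loss has asymptotically the same answer in the two models. This is Le Cam's asymptotic equivalence. Regression and density estimation are equivalent to Gaussian white noise for $s>1/2$ (Brown and Low 1996; Nussbaum 1996; Grama and Nussbaum 1998; Brown *et al.* 2002), and the threshold is sharp (Brown and Zhang 1998). For diffusions, equivalence theorems concern an unknown drift (Milstein and Nussbaum 1998; Delattre and Hoffmann 2002; Dalalyan and Reiß 2006; Genon-Catalot and Larédo 2014), or a deterministic time-dependent volatility observed with noise (Reiß 2011). We know of no published theorem of this kind for an unknown space-dependent $\sigma$.

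We treat this problem for every Hölder order, when $\sigma=1$ outside an interval and conditionally on the path covering that interval. There are two thresholds. The white noise model suggested by regression is correct exactly when $s>1$. Our main result is that the diffusion remains asymptotically conditionally Gaussian in the whole range $1/2<s\le1$, where the regression analogy fails. We identify the Gaussian experiment, and show that it ceases to be equivalent at $s=1/2$.

### 1.2. Outline

Put $\theta=-\log\sigma^2$. A slowly varying perturbation of $\theta$ changes the variance of an increment, which carries Fisher information $1/2$. A perturbation oscillating much faster than the step size $n^{-1/2}$ hardly changes that variance. It is still visible, because the observed positions favour the places where the process is slow; Gobet *et al.* (2004) note the same role for the invariant density. The information is then that of density estimation, namely $1$. In between, the information at frequency $k\sqrt n$ is an explicit function $J(k)$.

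A perturbation of amplitude $n^{-1/2}$ and frequency $\sqrt n$ fits in a Hölder ball exactly when $s\le1$. For such $s$, an equivalent experiment must therefore reproduce the function $J$.

The proof of equivalence has three ingredients.

(1) We reveal the observations by successive bisection of time. The midpoints added at one level are conditionally independent. Each is written as the endpoint of a Brownian motion with drift, so that Girsanov's theorem gives the Gaussian approximation. Such embeddings were used for central limit theorems by Eldan *et al.* (2020). Here the error is an integral which converges precisely for $s>1/2$.

(2) This approximation needs a small amount of independent white noise data. We extract it from the finest level. It also supplies a preliminary estimator, in the spirit of the globalization of Nussbaum (1996).

(3) The design depends on the noise, a difficulty already stressed by Hoffmann (1999). We merge the coarse levels with a much larger Gaussian observation. Given the merged statistic, the design is close in a transport distance to its unconditional law, and can be replaced by an independent one.

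### 1.3. Contents

The experiments are defined in Section 2 and the results are stated in Section 3. Section 4 proves the lower bounds on the Le Cam distance and Section 5 the upper bounds. Section 6 comments on the scope of the results. Two auxiliary lemmas are proved in Appendix 1.

## 2. Statistical model

Fix $D=[0,1]$, $x_0\in D$, $M>0$ and $s>0$. For $s\le1$, $\|\cdot\|_{C^s}$ is the supremum norm plus the Hölder constant of order $s$ on $\mathbb R$. For $s>1$, $\|\theta\|_{C^s}=\|\theta\|_\infty+\|\theta'\|_{C^{s-1}}$.

**Assumption 1.** *The function $\theta=-\log\sigma^2$ belongs to*
$$\Theta_s=\{\theta:\ \|\theta\|_{C^s}\le M,\ \theta=0\text{ outside }D\}.$$

**Assumption 2.** *The drift belongs to a given set $\mathscr H$, containing $0$, of functions on $[0,1]\times\mathbb R$ which are bounded by $M$ and Lipschitz with constant $M$.*

We realize the weak solution of (1.1) by a time change. Let $B$ be a Brownian motion started at $x_0$, with local time $\ell_t^x$. Put
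$$a_\theta(u)=\int_0^ue^{\theta(B_r)}dr,\qquad X=X^\theta=B\circ a_\theta^{-1},\qquad \tau_\theta=a_\theta^{-1}(1).$$
Then $X$ solves (1.1) with $b=0$. For a general $b$, we multiply the law of $B$ by

$$\mathscr D=\exp\Big(\int_0^{\tau_\theta}\kappa_u\,dB_u-\frac12\int_0^{\tau_\theta}\kappa_u^2\,du\Big),\qquad \kappa_u=b(a_\theta(u),B_u)\,e^{\theta(B_u)}.\tag{2.1}$$

The occupation density of $X$ on $[0,1]$ is $L=e^\theta\ell_{\tau_\theta}$. Let $T_D$ be the first time at which $B$ has visited all of $D$.

**Definition 1.** *The experiment $\mathcal E_n$ is the family of laws of $X^{(n)}$ given $T_D\le\tau_\theta$, indexed by $\Theta_s\times\mathscr H$.*

We next define the filter. Let $\varphi_v$ be the centred normal density with standard deviation $v$, let $\varphi=\varphi_1$, and let $\xi$ denote a standard normal variable. Set

$$R^v_{x,y}(u)=\frac{r\varphi(r)}{2v\,\varphi(|x-y|/v)},\quad r=\frac{|x-u|+|u-y|}{v},\qquad S^v[g](x,y)=g(y)-\int R^v_{x,y}\,g.\tag{2.2}$$

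Lemma 1 will show that $S^v[g]$ is the score of a Brownian transition when $\theta$ is perturbed by $g$. Define

$$J(k)=\mathrm E\,\big|S^1[e^{ik\cdot}](0,\xi)\big|^2 .\tag{2.3}$$

Direct integration gives $S^1[1](0,\xi)=(1-\xi^2)/2$ and $\int\varphi(y)R^1_{0,y}(u)\,dy=\varphi(u)$. Hence $S^1[g](0,\xi)$ is centred, $J(0)=1/2$, and, by the symmetry of $R$ in $(x,y)$,
$$J(k)=1-2e^{-k^2/2}+\mathrm E\Big|\int R^1_{0,\xi}(u)e^{iku}du\Big|^2\ge(1-e^{-k^2/2})^2 .$$

The kernel $R^1_{x,y}(u)$ is continuous and piecewise smooth. It and its piecewise derivatives are bounded by a polynomial in $|x-y|$ times a Gaussian function of the distance from $u$ to $[x,y]$. Two integrations by parts then show that $J-1$ and all its derivatives are $O(k^{-4})$. In particular $\inf J>0$. There is thus an even function $K$, with $K$ and $K'$ rapidly decreasing, such that
$$\int K(u)e^{iku}du=1-\sqrt{J(k)}.$$
The filtered signal is

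$$\Psi_n(\theta)(x)=\frac2{\sigma(x)}-\int\frac{2K(u)\,du}{\sigma\big(x+u\sigma(x)/\sqrt n\big)}.\tag{2.4}$$

**Definition 2.** *Let $T=\tau_\theta+n^{-1/3}\xi$. In the experiment $\mathcal G_n$, indexed by $\Theta_s\times\mathscr H$, we condition on $T_D\le T$ and observe $B$, $T$ and*

$$dY(x)=(\ell_T^x)^{1/2}\,\Psi_n(\theta)(x)\,dx+n^{-1/2}d\widetilde W(x),\qquad x\in\mathbb R.\tag{2.5}$$

*Before conditioning, $B$, $\xi$ and the white noise $\widetilde W$ are independent. The experiment $\mathcal W_n$ is defined in the same way with $\sqrt2/\sigma$ in place of $\Psi_n(\theta)$.*

**Remarks.**

(1) In $\mathcal W_n$, the information on a perturbation $h$ of $\theta$ is asymptotically $\frac n2\int h^2L$. This is the information in a Gaussian variance regression with design density $L$, so $\mathcal W_n$ is the model predicted by the regression analogy.

(2) The horizon is blurred because $(B,\tau_\theta)$ would reveal a linear functional of $e^\theta$ without error.

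(3) The probabilities of the conditioning events are bounded away from zero.

## 3. Main results

The deficiency of $(P_\vartheta)$ with respect to $(Q_\vartheta)$ is $\inf_{\mathsf K}\sup_\vartheta\|\mathsf KP_\vartheta-Q_\vartheta\|_{TV}$, where $\mathsf K$ runs over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Assumptions 1 and 2 are in force.

### 3.1. Lower bounds

**Theorem 1.** (i) *If $s\le1/2$, then $\liminf_n\Delta(\mathcal E_n,\mathcal G_n)>0$.*

(ii) *If $s\le1$, then $\liminf_n\Delta(\mathcal E_n,\mathcal W_n)>0$.*

### 3.2. Upper bounds

**Theorem 2.** (i) *If $s>1/2$, then $\Delta(\mathcal E_n,\mathcal G_n)\to0$.*

(ii) *If $s>1$, then $\Delta(\mathcal E_n,\mathcal W_n)\to0$.*

**Corollary 1.** *The experiment $\mathcal E_n$ is asymptotically equivalent to $\mathcal G_n$ if and only if $s>1/2$, and to $\mathcal W_n$ if and only if $s>1$.*

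### 3.3. Notation and preliminary results

Until Section 5.8 we take $b=0$, and $P_\theta$ is the unconditioned law.

We write $U_n\lesssim u_n$, or $U_n=O^*(u_n)$, if for every $\delta>0$ we have $|U_n|\le n^\delta u_n$ for large $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. For random $U_n$, the bound is required w.o.p. for each $\delta$. All bounds are uniform in the parameter.

We use standard properties of Brownian local time (Revuz and Yor 1999, Chapters VI and XI). It is positive in the interior of the range, and $\sup_x\ell^x_1$ has Gaussian tails. Uniformly in $x,y$, in bounded $t$ and in $u\in[1/n,1]$,

$$|\ell_t^x-\ell_t^y|\lesssim(|x-y|+1/n)^{1/2},\qquad \ell^x_{t+u}-\ell^x_t\lesssim u^{1/2}.\tag{3.1}$$

We have $P(\tau_\theta=T_D)\le P_\theta(X_1\in\{0,1\})=0$. The set $\Theta_s$ is compact for the supremum norm, and $|\tau_\theta-\tau_{\theta'}|\le C\|\theta-\theta'\|_\infty$. Thus $\sup_\theta P(|\tau_\theta-T_D|\le\delta)\to0$ as $\delta\to0$. Since $\inf_D\ell_{T_D+\delta}>0$ almost surely, it follows that

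$$P\big(\{T_D\le\tau_\theta\}\,\triangle\,\{T_D\le t_n\}\big)+P\big(\{T_D\le\tau_\theta\}\,\triangle\,\{\inf\nolimits_D\ell_{t_n}\ge\nu_n\}\big)\to0\tag{3.2}$$

whenever $t_n-\tau_\theta\to0$ in probability and $0<\nu_n\to0$.

The transition density is $p_t(x,y)=q_t(x,y)e^{\theta(y)}$, with $q_t$ continuous and symmetric (Itô and McKean 1965). It satisfies $p_t(x,y)\le Ct^{-1/2}e^{-(x-y)^2/Ct}$ for $t\le1$ (Friedman 1964, Chapter 1). We need the following expansion, proved in Appendix 1.

**Lemma 1.** (i) *Let $\sigma^{-2}=1+g$ and $d=|x-y|$, with $\|g\|_\infty(1+d)^2\le1/6$. Then*
$$\Big|\frac{q_1(x,y)}{\varphi(d)}-1+\int R^1_{x,y}g\Big|\le C\|g\|_\infty^2(1+d)^4,\qquad|\partial_xq_1(x,y)|\le C(1+d)\varphi(d).$$

(ii) *Let $\theta\in\Theta_s$ with $1/2<s<1$, let $0<t\le n^{-1/2}$, and let $\vartheta$ be a number with $|\theta(x)-\vartheta|\le n^{-1/10}$. Put $v^2=te^{-\vartheta}$ and $\epsilon=|\theta(x)-\vartheta|+t^{s/2}+n^{-1}$. If $|y-x|$ and $|y-x'|$ are at most $t^{1/2}\log^3n$, then*

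$$p_t(x,y)=\varphi_v(y-x)\{1+S^v[\theta-\vartheta](x,y)+O^*(\epsilon^2)\},\tag{3.3}$$

$$|\log p_t(x,y)-\log p_t(x',y)|\lesssim t^{-1/2}|x-x'|+n^{-2}.\tag{3.4}$$

## 4. Lower bounds; proof of Theorem 1

Let $\Phi$ be the standard normal distribution function.

### 4.1. Proof of (i)

We adapt the hypercube argument of Brown and Zhang (1998). Let $\psi\ne0$ be Lipschitz and supported in $[0,1]$, with $|\psi|\le1$ and $\int\psi=\int x\psi=0$. For an integer $A$, put $N=An$, $\psi_l(x)=\psi(Nx-l)$ and
$$e^\theta=1+g,\qquad g=aN^{-1/2}\sum_{l=0}^{N-1}\varepsilon_l\psi_l .$$
The signs $\varepsilon_l$ are independent and uniform. For a small $a>0$ not depending on $A$, all these $\theta$ lie in $\Theta_s$. A decision is a vector of signs $\hat\varepsilon$, and it *succeeds* if $\sum_l\hat\varepsilon_l\varepsilon_l>0$.

*The diffusion.* Let $v=n^{-1/2}$. The primitive of $g$ is $O(n^{-3/2})$, so Lemma 1(i) and scaling give
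$$p_{1/n}(x,y)=(1+g(y))\,\varphi_v(y-x)\,(1+O^*(n^{-1}))\qquad\text{for }|y-x|\le v\log n.$$
The second primitive of $g$ is $O(n^{-5/2})$, so $(1+g(y))\varphi_v(y-x)$ has mass $1+O(n^{-3/2})$. We add the squared Hellinger distances of the $n$ transitions. The law of $X^{(n)}$ is then within $o(1)$ of the measure with density $\prod_{i=1}^n(1+g(X_{i/n}))$ with respect to sampled Brownian motion.

Under this measure the signs are independent given the data. The posterior mean of $\varepsilon_l$ is, in absolute value, at most $2aN^{-1/2}$ times the number of observations in $(l/N,(l+1)/N)$. For any decision, $N^{-1/2}\sum\hat\varepsilon_l\varepsilon_l$ therefore has posterior mean at most $2a/A$ and posterior variance tending to one. Up to probability $o(1)$, the covering event is determined by the data. By the Berry–Esseen theorem, the success probability in $\mathcal E_n$ is at most $\Phi(2a/A)+o(1)$.

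*The Gaussian experiment.* Here $\tau_\theta-1=O(n^{-1/2})$, so up to $o(1)$ in total variation the law of $(B,T)$ does not depend on $\varepsilon$. Since $K'$ is integrable, $\Psi_n(\theta)=\sqrt2+g+O(n^{-1})$, and the remainder can be dropped. Let $\hat\varepsilon_l$ be the sign of $\int\psi_l\,\ell_T^{1/2}\{dY-(2\ell_T)^{1/2}dx\}$.

Given $(B,T)$, the products $\hat\varepsilon_l\varepsilon_l$ are independent, with means $2\Phi\big(aA^{-1/2}(\int\psi_l^2\ell_T)^{1/2}\big)-1$. The success probability thus tends to
$$\mathrm E\Big[\Phi\Big(aA^{-1/2}\sqrt{2/\pi}\,\|\psi\|_2\int_D(\ell_1^x)^{1/2}dx\Big)\,\Big|\,T_D\le1\Big].$$
For large $A$ this exceeds $\Phi(2a/A)$. □

### 4.2. Proof of (ii)

Choose $k$ with $J(k)>1/2$, and a smooth $\psi\ne0$ supported in $D$. If $\psi$ is small enough, $\theta_n(x)=n^{-1/2}\psi(x)\sin(k\sqrt n\,x)$ belongs to $\Theta_s\cap\Theta_1$. The laws of $(B,T)$ under $0$ and $\theta_n$ merge in total variation, and uniformly in $x$,
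$$\sqrt n\,\{\Psi_n(\theta_n)-\Psi_n(0)\}(x)=\sqrt{J(k)}\,\psi(x)\sin(k\sqrt n\,x)+o(1).$$
In $\mathcal G_n$, the total variation distance between these two parameters therefore tends to
$$\mathrm E\Big[2\Phi\Big(\Big\{\frac{J(k)}8\int\psi^2\ell_1\Big\}^{1/2}\Big)-1\,\Big|\,T_D\le1\Big].$$
By Theorem 2(i) for $\Theta_1$, whose proof does not use this section, the limit in $\mathcal E_n$ is the same. In $\mathcal W_n$ the same computation has $1/2$ in place of $J(k)$, and the limit is strictly smaller. □

## 5. Upper bounds; proof of Theorem 2

### 5.1. Conventions and sketch of the proof

After enlarging $M$, it suffices to prove (i) for $1/2<s<1$. Fix $\eta>0$ with
$$\frac{(1-\eta)s}{2s+1}>\frac14+10\eta,\qquad\frac{2s-1}4>20\eta,$$
and put
$$\gamma=n^{-1/4-10\eta},\qquad c_n=n^{1-\eta}.$$
Then

$$(\gamma+w^s)^2/w\lesssim n^{-20\eta}\qquad\text{for }n^{-1/2}\le w\le n^{-1/4}.\tag{5.1}$$

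For dominated experiments on Polish spaces, the deficiency is the supremum of the deficiencies over finite parameter sets (Le Cam 1986; Torgersen 1991). We may therefore let $\theta$ range over a finite $\Theta\subset\Theta_s$, provided no bound depends on $\Theta$. Let $\mathbb H\subset L_2(D)$ be its linear span. Operators on $L_2(\mathbb R)$ are compressed to $\mathbb H$ when they serve as information operators, and scalars stand for multiples of the identity.

For $\Gamma\succeq0$, the experiment $\mathcal N(\Gamma)$ consists of observing a Gaussian vector of $\mathbb H$ with mean $\Gamma\theta$ and covariance $\Gamma$. By sufficiency, independent observations $\mathcal N(\Gamma)$ and $\mathcal N(\Gamma')$ are together exactly equivalent to $\mathcal N(\Gamma+\Gamma')$. Also, $\mathcal N(c)$ is equivalent to observing $\theta$ in white noise of level $c^{-1/2}$ on $D$.

*Locally at* $\theta_0\in\Theta$ means that $h=\theta-\theta_0$ satisfies $\|h\|_\infty\le\gamma$. We write $\sigma_0=e^{-\theta_0/2}$. A *pilot* is a $\Theta$-valued estimator which is within $\gamma$ of $\theta$ w.o.p. Conditionally on the data defining a pilot, we may work locally at it.

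Instead of conditioning on an event, we restrict the laws to it and normalize at the end. We write $\approx$ when the Le Cam distance between such families tends to zero. On exceptional events where a construction makes no sense, it is completed arbitrarily unless stated otherwise.

*The levels.* Choose $j_2$ with $\sqrt n/2<2^{j_2}\le\sqrt n$, and put $w_j^2=2^{j_2-j}/n$ for $0\le j\le j_2$. Let $t^*$ be the largest multiple of $w_0^2$ in $[0,1]$. The *skeleton* $\mathsf X_j$ consists of the values of $X$ at the multiples of $w_j^2$ in $[0,t^*]$, together with all observations after $t^*$. Thus $\mathsf X_0$ has $O(\sqrt n)$ points, $\mathsf X_{j_2}=X^{(n)}$, and the midpoints added at level $j$ are independent given $\mathsf X_{j-1}$. We also fix $j_1$ with $w_{j_1}^{-2}\asymp n^{1-2\eta}$.

Call $\mathsf X_j$ *regular* if its increments on $[0,t^*]$ are at most $w_j\log n$, and each spatial interval of length $w_j$ contains at most $w_j^{-1}\log^3n$ of its values on $[0,t^*]$. By the Gaussian tails of oscillations and of local time, all skeletons are regular w.o.p.

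We shall turn the midpoints into Gaussian observations and reduce both $\mathcal E_n$ and $\mathcal G_n$ to one intermediate experiment $\mathcal H_n$. The following algebraic fact is used throughout.

**Lemma 2.** *Let $A$ be an injective linear map from $\mathbb H$ to a Euclidean space and let $\Lambda\succ0$. There is a map $A'$, depending continuously on $(A,\Lambda)$, such that $A'^*A'=\Lambda$ and*

$$\|(A-A')h\|\le\|\Lambda^{-1/2}(A^*A-\Lambda)h\|\qquad(h\in\mathbb H).\tag{5.2}$$

*If $A^*A\succeq\lambda>0$ and $\Pi$ is an orthogonal projection, then*

$$\|\Pi A'\|_{HS}^2\le\lambda^{-1}\|\Lambda\|\,\|\Pi A\|^2_{HS}.\tag{5.3}$$

*Proof.* Write the polar decomposition $A\Lambda^{-1/2}=O(I+E)^{1/2}$, where $O$ is an isometry and $E=\Lambda^{-1/2}(A^*A-\Lambda)\Lambda^{-1/2}$. Take $A'=O\Lambda^{1/2}$. Then (5.2) follows from $|\sqrt{1+x}-1|\le|x|$, and (5.3) from $OO^*=A(A^*A)^{-1}A^*$. □

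Taking $A=\Gamma^{1/2}$, we see that for $\Gamma\succ0$ and $\Lambda\succeq\lambda$ there are kernels in both directions between $\mathcal N(\Gamma)$ and $\mathcal N(\Lambda)$, depending on $\theta_0$, with error at $\theta=\theta_0+h$ at most

$$\lambda^{-1/2}\|(\Gamma-\Lambda)h\|_2 .\tag{5.4}$$

### 5.2. Gaussian approximation of one level

For $v>0$ and a pair $(x,z)$, put $y(\xi)=(x+z)/2+v\xi/\sqrt2$ and
$$\mathsf S[g](\xi)=S^v[g](x,y(\xi))+S^v[g](y(\xi),z)-S^{\sqrt2v}[g](x,z).$$
Comparing first-order terms in the Chapman–Kolmogorov equation, using Lemma 1(i), shows that $\mathsf S[g](\xi)$ is centred. Define the operator $I^v_{x,z}$ by $\langle h,I^v_{x,z}h\rangle=\mathrm E\,\mathsf S[h](\xi)^2$.

**Lemma 3.** *Let $w=w_j$ with $j\ge1$, let $w^{-1}\le N\le w^{-2}$, and put $\lambda=Nn^{-2\eta}$. Consider $\lesssim N$ fixed pairs $(x_i,z_i)$ with $|z_i-x_i|\le\sqrt2w\log n$, such that each interval of length $w$ contains $\lesssim Nw$ of the $x_i$. Let the $y_i$ be independent, with the law of $X_{w^2}$ given $X_0=x_i$ and $X_{2w^2}=z_i$. Put $I_i=I^{v_i}_{x_i,z_i}$ with $v_i=\sigma_0(x_i)w$.*

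*Then, locally at $\theta_0$, the experiment formed by $(y_i)$ and an independent $\mathcal N(\lambda)$ is within Le Cam distance $\lesssim n^{-9\eta}$ of $\mathcal N(\sum_iI_i+\lambda)$.*

*Proof.* Put $\epsilon=\gamma+w^s$. By (5.1), $N\epsilon^4\lesssim n^{-40\eta}$.

*Step 1: the embedding.* Write $y_i=y(\xi_i)$ and $g_i=\theta-\theta_0(x_i)$. Let $\chi$ be a Lipschitz cut-off, equal to one for $|\xi|\le\log^2n$ and to zero for $|\xi|\ge1+\log^2n$. Set
$$\rho_i^h=1+\chi\mathsf S_i[g_i]-\int\chi\mathsf S_i[g_i]\,\varphi .$$
Then $\|\rho_i^h-1\|_{C^s}\lesssim\epsilon$. By (3.3) and the Gaussian upper bound, the squared Hellinger distance between the law of $\xi_i$ and $\rho_i^h\varphi$ is $\lesssim\epsilon^4$. We may thus give $\xi_i$ the density $\rho_i^h\varphi$.

Join $0$ to $\xi_i$ by a Brownian bridge $\beta_i$ on $[0,1]$. This randomization does not involve $\theta$. Let $(\mathsf P_t)$ be the heat semigroup and $\bar t=1-t$. Then $\beta_i$ is a Brownian motion with drift
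$$u^h_{i,t}=(\log\mathsf P_{\bar t}\rho_i^h)'(\beta_i(t)).$$
Define $a_{i,t}\in L_2(\mathbb R)$ by $\langle a_{i,t},h\rangle=(\mathsf P_{\bar t}\mathsf S_i[h])'(\beta_i(t))$. Under Wiener measure, whose expectation we denote by $\mathrm E^W$, the Itô isometry reads $\mathrm E^W\int_0^1(\mathsf P_{\bar t}F)'(\beta_i(t))^2dt=\operatorname{Var}F(\xi)$. Since $\rho_i^h=1+O^*(\epsilon)$ and $\operatorname{Var}\mathsf S_i[g_i]\lesssim\epsilon^2$, it gives

$$\mathrm E_h\int_0^1\big(u_{i,t}^h-u^0_{i,t}-\langle a_{i,t},h\rangle\big)^2dt\lesssim\epsilon^4 .\tag{5.5}$$

Put $G_t=\sum_ia_{i,t}\otimes a_{i,t}$ and $\bar G_t=\mathrm E^WG_t$. The same isometry gives $\int_0^1\bar G_t\,dt=\sum_iI_i$.

*Step 2: concentration of $G_t$.* We use the formula $(\mathsf P_{\bar t}F)'(\beta)=\bar t^{-1/2}\mathrm E[\xi\{F(\beta+\bar t^{1/2}\xi)-F(\beta)\}]$ and the bounds on $R$. Up to a fixed power of $1+|\beta_i(t)|$,

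$$|\langle a_{i,t},h\rangle|\lesssim\epsilon\,\bar t^{(s-1)/2},\qquad\|a_{i,t}\|_1\lesssim\bar t^{-1/2},\qquad\|a_{i,t}\|_2^2\lesssim w^{-1}\bar t^{-3/2}.\tag{5.6}$$

Under Wiener measure $\beta_i(t)+\bar t^{1/2}\xi$ is standard normal. Hence, for each $p$,
$$\mathrm E^W\big[(1+|\beta_i(t)|)^p|a_{i,t}(u)|\big]\lesssim\bar t^{-1/2}w^{-1}(1+|u-x_i|/w)^{-2}.$$
The sum of the right-hand side over $i$ is $\lesssim N\bar t^{-1/2}$. From $\langle a,h\rangle^2\le\|a\|_1\int|a|h^2$ we get

$$\|\bar G_t\|\lesssim N/\bar t .\tag{5.7}$$

The density of $\beta_i(t)$ relative to its Wiener law is $1+O^*(\epsilon)$. Thus $|\mathrm E_hG_th-\bar G_th|\lesssim N\epsilon^2\bar t^{\,s/2-1}$ pointwise. By independence and (5.6), the variance of $G_th$ in $L_2$ is $\lesssim N\epsilon^2w^{-1}\bar t^{\,s-5/2}$. As $N\epsilon^2\le w^{-1}$ for large $n$, the bound on the variance dominates the squared bias, and

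$$\mathrm E_h\|(G_t-\bar G_t)h\|_{L_2(D)}^2\lesssim N\epsilon^2w^{-1}\bar t^{\,s-5/2}.\tag{5.8}$$

*Step 3: modification of the drift.* Let $\lambda_t=\lambda\eta\,\bar t^{\,\eta-1}$, which integrates to $\lambda$. Realize $\mathcal N(\lambda)$ as a Brownian motion in $\mathbb H$ with drift $\lambda_t^{1/2}h$. Let $\omega$ consist of this process and the processes $\beta_i-\int u_i^0$. For $h=0$, $\omega$ is a Brownian motion. In general its drift is, up to the error (5.5),
$$A_th=\big((\langle a_{i,t},h\rangle)_i,\ \lambda_t^{1/2}h\big),\qquad A_t^*A_t=G_t+\lambda_t .$$

Let $A_t'$ be given by Lemma 2 with $\Lambda=\bar G_t+\lambda_t$. Define the *modified law* by giving $\omega$ the drift $A'_th$. By Girsanov's theorem, (5.2), (5.5) and (5.8), the Kullback–Leibler divergence from the original law to the modified one is
$$\lesssim N\epsilon^4+\frac{N\epsilon^2}{\lambda w}\int_0^1\bar t^{\,s-3/2-\eta}\,dt\lesssim n^{-18\eta}.$$
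The integral converges because $\eta<s-1/2$.

The modified likelihood ratio is
$$\exp\Big\{\Big\langle h,\int_0^1A_t'^*d\omega_t\Big\rangle-\frac12\Big\langle h,\Big(\sum_iI_i+\lambda\Big)h\Big\rangle\Big\}.$$
Its quadratic term is deterministic. So $\int A_t'^*d\omega_t$ is sufficient and Gaussian, and the modified experiment is exactly equivalent to $\mathcal N(\sum I_i+\lambda)$. □

### 5.3. The information operators

Let $\mathcal M$ be the set of smooth even real functions $m$ such that $m-m(\infty)$ and all its derivatives are $O(k^{-4})$. Then $m-m(\infty)$ is the Fourier transform of a function $Z$, with $Z$ and $Z'$ rapidly decreasing. For a positive function $v$, set
$$\mathrm{Op}(m,v)h(u)=m(\infty)h(u)+\int Z(a)h(u+v(u)a)\,da .$$
For a design $\alpha\ge0$, acting by multiplication, define

$$\Sigma[\theta_0,\alpha]=n\,Q_0^*\,\alpha\,Q_0,\qquad Q_0=\mathrm{Op}(\sqrt J,\sigma_0/\sqrt n).\tag{5.9}$$

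The operator $Q_0$ is uniformly bounded on $L_2$ and on $L_\infty$.

**Lemma 4.** *Let $m\in\mathcal M$, $n^{-1/2}\le w\le n^{-1/4}$ and $\|\theta-\theta_0\|_\infty\le\gamma$. Suppose that $0\le\alpha\lesssim1$ and $|\alpha(u)-\alpha(u')|\lesssim(w+|u-u'|)^{1/2}$. Then*
$$\big\|\mathrm{Op}(m,\sigma_0w)^*\,\alpha\,\mathrm{Op}(m,\sigma_0w)-\alpha\,\mathrm{Op}(m^2,\sigma w)\big\|\lesssim w^{1/2}.$$

*Proof.* The multiplication parts agree. In the integral kernel of the first operator at $(u,u')$, replace every value of $\alpha$ by $\alpha(u)$ and every value of $\sigma_0$ by $\sigma(u)$. This gives the kernel of the second operator. The error is $\lesssim(w^{1/2}+\gamma)w^{-1}(1+|u-u'|/w)^{-2}$, and $\gamma\le w^{1/2}$. Schur's test concludes. □

The next lemma is proved in Appendix 1. Its rate is that of Jacod (1998), who obtained central limit theorems for smoother coefficients.

**Lemma 5.** *Let $|F(a,d)|\le(1+|a|)^{-3}(1+|d|)^p$ for a fixed $p$. Let $x_i=X_{iw_j^2}$ and $v=\sigma(u)w_j$. Then, with constants uniform in $u$, $j$ and $F$,*
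$$\frac{w_j^2}v\sum_{i<t^*/w_j^2}F\Big(\frac{x_i-u}v,\frac{x_{i+1}-x_i}v\Big)=L(u)\iint F(a,d)\varphi(d)\,\mathrm da\,\mathrm dd+O^*(w_j^{1/2}).$$

For $F$ depending in a Hölder way on finitely many variables, a union bound over a fine grid makes this simultaneous in those variables and in $u$. In particular,

$$\hat L_j(u)=w_j\sum_i\big(1-|x_i-u|/w_j\big)_+\qquad\text{satisfies}\qquad\|\hat L_j-L\|_\infty\lesssim w_j^{1/2}.\tag{5.10}$$

By (3.2), we may replace the covering event by
$$\mathcal C=\{\inf\nolimits_D\hat L_0\ge1/\log n\},$$
which depends on $\mathsf X_0$ only. Let $\Gamma_j$ be the sum of the operators $I_i$ over all midpoints of level $j$.

**Lemma 6.** *The following hold w.o.p., simultaneously for all choices of $\theta_0$ within $\gamma$ of $\theta$. The choice may differ from one operator to another.*

$$\|\Gamma_j\|\lesssim w_j^{-2},\qquad\Big\|\sum_{j=1}^{j_2}\Gamma_j-\Sigma[\theta_0,L]\Big\|\lesssim n^{3/4},\qquad\Gamma_{j_2}\succeq\frac n{\log^2n}\ \text{ on }\mathcal C .\tag{5.11}$$

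*Proof.* Let $\pi$ be the density of $y(\xi)$, and put $\mathsf R_y=R^v_{x,y}+R^v_{y,z}$ and $\mu=\pi-\mathrm E\,\mathsf R_{y(\xi)}$. Then $I^v_{x,z}$ is multiplication by $\pi$ plus the integral operator with kernel
$$-\pi(u)\mathsf R_u(u')-\pi(u')\mathsf R_{u'}(u)+\mathrm E[\mathsf R_{y(\xi)}(u)\mathsf R_{y(\xi)}(u')]-\mu(u)\mu(u').$$
For $v=1$ and $x=0$, this kernel, $\pi$ and their first derivatives decrease rapidly in $(u,u')$, with constants polynomial in $|z|$.

Fix $(u,u')$ and write $w=w_j$. In the $i$th term of $\Gamma_j$, replace $v_i$ by $v=\sigma(u)w$. The relative change in $v_i$ is $O(\gamma+|x_i-u|^s)$. Then apply Lemma 5 at level $j-1$. We obtain the multiplication part and the kernel of
$$\frac{L(u)}{2w^2}\iint I^v_{x,z}\,\varphi_{\sqrt2v}(z-x)\,dx\,dz,$$
with errors $\lesssim w^{-3/2}$ and $\lesssim w^{-5/2}(1+|u-u'|/w)^{-2}$ respectively.

The double integral commutes with translations. The two scores $S^v$ in $\mathsf S$ are orthogonal under the Brownian law, and $S^{\sqrt2v}$ is the conditional mean of their sum given the endpoints. The Fourier multiplier of the double integral is therefore $2m(vk)$, where $m(k)=J(k)-\frac12J(\sqrt2k)$. By Schur's test,

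$$\|\Gamma_j-w_j^{-2}L\,\mathrm{Op}(m,\sigma w_j)\|\lesssim w_j^{-3/2}.\tag{5.12}$$

This gives the first claim. Since $w_{j-1}=\sqrt2w_j$, the sum over $j$ telescopes to $nL\,\mathrm{Op}(J,\sigma/\sqrt n)+O^*(n^{3/4})$. Lemma 4 gives the second claim.

For the third, we check that $\inf m>0$. We have $m(0)=1/4$ and $m(\infty)=1/2$, and $2m(k)$ is a mean conditional variance. If $m(k)=0$, then $S(x,y)+S(y,z)$ does not depend on $y$, where $S=S^1[e^{ik\cdot}]$. Taking $y=x$ and $y=z$ shows that $S(x,x)$ is constant. But $S(x,x)=e^{ikx}S(0,0)$, and $|S(0,0)|\ge1-\int R^1_{0,0}=1/2$. This forces $k=0$, a contradiction.

Now apply Lemma 4 to $(m-\frac12\inf m)^{1/2}$. It yields
$$\langle h,L\,\mathrm{Op}(m,\sigma/\sqrt n)h\rangle\ge\big\{\tfrac12\inf m\cdot\inf\nolimits_DL-O^*(n^{-1/4})\big\}\|h\|_2^2\qquad(h\in\mathbb H).$$
Together with (5.10) and (5.12), this proves the third claim. □

### 5.4. The finest level

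We first build a pilot from $\mathsf X_{j_2-1}$. Cut $D$ into intervals of length $\delta\asymp n^{-1/(2s+1)}$. On $\mathcal C$, each contains $n^{1+o(1)}\delta$ points of this skeleton w.o.p. In each interval, average the normalized squared increments starting there. The bias for $\sigma^2$ is $O(\delta^s)$, and the martingale part is $\lesssim(n\delta)^{-1/2}$ by Burkholder's inequality. Let $\hat\theta\in\Theta$ be such that $e^{-\hat\theta}$ is closest to this estimate in supremum norm. Then $\hat\theta$ is a pilot.

Condition on $\mathsf X_{j_2-1}$, work locally at $\hat\theta$, and write $\Gamma=\Gamma_{j_2}$. Assign each midpoint of level $j_2$ independently to class $r\in\{1,\dots,j_2\}$ with probability $2^{-r}$, and to a residual class with probability $2^{-j_2}$.

The residual class has $\lesssim\sqrt n$ elements. By (3.3) and (5.1), the squared Hellinger distance between its laws under $\theta$ and $\hat\theta$ is $\lesssim n^{-20\eta}$. The same is true of $\mathcal N(2^{-j_2}\Gamma)$. Both are nearly uninformative, so we may replace the former by the latter.

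We now absorb the classes in the order $r=j_2,\dots,1$. Suppose that we hold $\mathcal N(2^{-r}\Gamma)$. By Bernstein's inequality, class $r$ satisfies the hypotheses of Lemma 3 w.o.p. with $N=2^{-r}n$. By (5.11), the required $\mathcal N(\lambda)$ can be split off from $\mathcal N(2^{-r}\Gamma)$. The lemma turns class $r$ and $\mathcal N(2^{-r}\Gamma)$ into $\mathcal N(2^{-r}\Gamma+\sum_{\text{class }r}I_i)$. Averaging over the assignment,
$$\mathrm E\Big\|\Big(\sum_{\text{class }r}I_i-2^{-r}\Gamma\Big)h\Big\|_2^2\le2^{-r}\sum_i\|I_ih\|_2^2\lesssim2^{-r}n^{3/2}\gamma^2 .$$
By (5.4), we may replace the result by $\mathcal N(2^{1-r}\Gamma)$, with mean error $\lesssim n^{1/4}\gamma$.

There are $O(\log n)$ steps, each with error $\lesssim n^{-9\eta}$. Hence

$$\mathcal E_n\approx\big(\mathsf X_{j_2-1},\ \mathcal N(\Gamma_{j_2})\big)\quad\text{restricted to }\mathcal C.\tag{5.13}$$

### 5.5. The other levels

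Put $\lambda_j=w_j^{-2}n^{-2\eta}$. By (5.11), we can split off from $\mathcal N(\Gamma_{j_2})$ an observation $V$ of type $\mathcal N(c_n)$ and observations $\mathcal N(\lambda_j)$, $1\le j<j_2$. Their information operators are deterministic, so they are independent of the skeleton.

View $V$ as a white noise observation on $D$. Let $\theta_0\in\Theta$ minimize $\max_I|I|^{-1/2}|\int_I(\theta_0\,dx-dV)|$, the maximum being over intervals $I\subset D$ with endpoints in $n^{-1}\mathbb Z$. For all these intervals, $h=\theta-\theta_0$ satisfies

$$\Big|\int_Ih\Big|\lesssim(|I|/c_n)^{1/2}.\tag{5.14}$$

By Hölder continuity, $\|h\|_\infty\lesssim c_n^{-s/(2s+1)}$, so $\theta_0$ is a pilot. From now on we condition on $V$, and $\Gamma_j$ is built from $\theta_0$ for $j<j_2$. Write $\hat L=\hat L_{j_1}$ and $\hat\Sigma=\Sigma[\theta_0,\hat L]$. We make three changes.

(a) What is left of $\mathcal N(\Gamma_{j_2})$ has information $\Gamma_{j_2}-c_n-\sum\lambda_j$. We replace this operator by
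$$\hat\Sigma-c_n-\sum_{1\le j<j_2}(\Gamma_j+\lambda_j).$$
By (5.10) and (5.11), the two differ by $O^*(n^{3/4+\eta/2})$ and both are $\succeq c_n$. The error (5.4) is $\lesssim n^{-9\eta}$.

(b) We give $\mathsf X_0$ its law under $\theta_0$. It has $O(\sqrt n)$ transitions, so by (3.3) the squared Hellinger distance is $\lesssim\sqrt n(\gamma^2+n^{-s})$.

(c) For $1\le j<j_2$, conditionally on the earlier levels, we give level $j$ and $\mathcal N(\lambda_j)$ the modified law from the proof of Lemma 3.

We treat exceptional events so that the identities below are exact. If $\hat\Sigma\not\succeq3c_n$, we replace it by $3c_n$. Consider the first level $j$, if any, at which $\mathsf X_{j-1}$ is irregular or $\sum_{i\le j}(\Gamma_i+\lambda_i)$ fails to be $\preceq c_n/2$ (for $j\le j_1$) or $\preceq\hat\Sigma-c_n$ (for $j>j_1$). From that level on, we use the law under $\theta_0$ and set $A'$, $\Gamma_j$ and $\lambda_j$ to zero. By Lemma 6, these events have probability $o(1)$.

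Let $H=\sum_{j\le j_1}(\Gamma_j+\lambda_j)\preceq c_n/2$. Given the data up to level $j_1$, the remaining data have a Gaussian likelihood with known information $\hat\Sigma-c_n-H$. They are therefore exactly equivalent to conditionally independent observations $\mathcal N(c_n-H)$ and $\mathcal N(\hat\Sigma-2c_n)$.

Together, the levels $1,\dots,j_1$ and the observation $\mathcal N(c_n-H)$ have a likelihood ratio of the form
$$\exp\{\langle h,U\rangle-c_n\|h\|_2^2/2\}.$$
So $U$ is sufficient for these data. It is normal with mean $c_nh$ and covariance $c_n$, and it is independent of $\mathsf X_0$. We have shown that

$$\mathcal E_n\approx\big(V,\ U,\ \mathsf X_{j_1},\ \mathcal N(\hat\Sigma-2c_n)\big)\quad\text{restricted to }\mathcal C,\tag{5.15}$$

where the law of $\mathsf X_{j_1}$ given $(V,U)$ does not depend on $\theta$.

### 5.6. Making the design independent of the noise

In (5.15), the design $\hat L$ still depends on $U$.

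**Lemma 7.** *A randomization not involving $\theta$ produces a skeleton $\mathsf X'_{j_1}$ with $\mathsf X'_0=\mathsf X_0$, whose law given $(V,U,\mathsf X_0)$ is $P_{\theta_0}(\,\cdot\mid\mathsf X_0)$, and whose estimate $\hat L'$ satisfies*
$$\|\hat L-\hat L'\|_2\le n^{-1/4+3\eta}$$
*on $\mathcal C$, outside an event of probability $o(1)$.*

*Proof.* Given $(V,U,\mathsf X_0)$, let $\mu_j$ be the following law of a level-$j_1$ skeleton. Draw $\mathsf X_j$ from its conditional law in (5.15), then fill in the finer levels with $P_{\theta_0}$-bridges. We must couple $\mu_{j_1}$ with $\mu_0$. By gluing, it suffices to couple $\mu_j$ with $\mu_{j-1}$, without using $\theta$, so that the two estimates are within $n^{-1/4+2\eta}$ in $L_2$ except with probability $O(n^{-\eta/2})$. Fix $j\le j_1$ and write $w=w_j$. By Section 5.5, the regularity of the skeletons and the bound on $\|\Gamma_j\|$ fail with probability $O(n^{-8\eta})$, and we discard this event.

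*Step 1: moving the midpoints of level $j$.* Run the processes $\omega$ of the levels $1,\dots,j_1$ one after the other. Let $\zeta_t$ and $H_t$ be the accumulated values of $\int A'^*d\omega$ and $\int A'^*A'$ at time $t$ of level $j$. Given the past, $U-\zeta_t$ is normal with mean $(c_n-H_t)h$ and covariance $c_n-H_t$.

Enlarge the filtration by $U$. Girsanov's theorem applied to this Gaussian conditional density (Jacod 1985) gives
$$d\omega_t=A_t'\hat h_t\,dt+d\tilde\omega_t,\qquad\hat h_t=(c_n-H_t)^{-1}(U-\zeta_t),$$
where $\tilde\omega$ is a Brownian motion in the enlarged filtration.

Let $\beta_i'$ be the solution, driven by $\tilde\omega_i$ and started at $0$, of the equation with drift $(\log\mathsf P_{\bar t}\rho_i^0)'$. It defines midpoints $y'_i$. Given $U$ and the earlier levels, the $\beta_i'(1)$ are independent with densities $\rho_i^0\varphi$. After a change on an event of probability $\lesssim n^{-20\eta}$, the $y_i'$ have exactly the law of $P_{\theta_0}$-midpoints.

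The drift $(\log\mathsf P_{\bar t}\rho_i^0)'$ has Lipschitz constant $\lesssim(\gamma+w^s)\bar t^{\,s/2-1}$, whose integral tends to zero. Let $\Pi$ project on the coordinates $i$. By the Gronwall and Minkowski inequalities,

$$\Big(\sum_i|y_i-y_i'|^2\Big)^{1/2}\le Cw\int_0^1\|\Pi A_t'\hat h_t\|\,dt .\tag{5.16}$$

Write $\hat h_t=h+(\hat h_t-h)$. For the first term,
$$\int_0^1\|A'_th\|^2dt=\langle h,(\Gamma_j+\lambda_j)h\rangle\lesssim\gamma^2/w^2 .$$
Given the past, the second term is centred with covariance $\preceq2/c_n$. As long as all $|\beta_i|\le\log n$, we obtain from (5.3), (5.6) and (5.7) that
$$\|\Pi A'_t\|_{HS}^2\lesssim n^{2\eta}\,\bar t^{-\eta}\operatorname{tr}G_t\lesssim n^{2\eta}w^{-3}\,\bar t^{-3/2-\eta}.$$
The square root of this bound is integrable in $t$. Therefore, excluding an event of probability $O(n^{-8\eta})$,

$$\mathrm E\sum_i|y_i-y_i'|^2\lesssim\gamma^2+\frac{n^{2\eta}}{c_nw}\lesssim n^{-1/2+3\eta}.\tag{5.17}$$

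*Step 2: the size of a bridge.* A $P_{\theta_0}$-bridge of duration $w_l^2$, whose endpoints are within $w_l\log n$ of each other, contributes $\lesssim w_l$ to $\hat L$ in supremum norm. Indeed, for the unconditioned diffusion, the oscillations over steps of duration $w_{j_1}^2$ are at most $w_{j_1}\log^2n$ and the local time is at most $w_l\log^2n$, except with probability $e^{-c\log^4n}$. The first half of the bridge has density at most $e^{C\log^2n}$ relative to the unconditioned law, and the second half is handled by reversibility. The same argument shows that the bridge stays within $O^*(w_l)$ of its endpoints. By (3.3), the bound on the increments passes w.o.p. to all finer levels.

*Step 3: coupling the bridges.* Consider two bridges with one common endpoint, the other endpoints being at distance $e$. Couple their midpoints maximally. If the current duration is $w_l^2$, then by (3.4) and symmetry the midpoints differ with probability $\lesssim e/w_l+n^{-2}$.

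If they differ, complete the two bridges independently. By Step 2, this costs $\lesssim w_l$. If they agree, complete identically the half whose endpoints are common, and repeat the procedure on the other half. The displaced endpoint itself changes $\hat L$ by at most $e$. Summing over the $O(\log n)$ levels, the expected difference in supremum norm is $\lesssim e+n^{-2}$.

Do this independently on both sides of each pair $(y_i,y'_i)$, with $e_i=|y_i-y_i'|$. The resulting differences $d_i$ in the estimate are conditionally independent, and $\mathrm E\|d_i\|_\infty\lesssim e_i+n^{-2}$. W.o.p., $\|d_i\|_\infty\lesssim w$ and $d_i$ is supported within $O^*(w)$ of $x_i$. At a point $u$, only $\lesssim1/w$ indices contribute; denote them by $i\sim u$. Then
$$\mathrm E\Big|\sum_id_i(u)\Big|^2\lesssim\Big\{\sum_{i\sim u}(e_i+n^{-2})\Big\}^2+w\sum_{i\sim u}(e_i+n^{-2})\lesssim\sum_{i\sim u}(e_i^2/w+w^3).$$
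Integrating in $u$ and using (5.17), we obtain
$$\mathrm E\Big\|\sum_id_i\Big\|_2^2\lesssim\mathrm E\sum_ie_i^2+w^2\lesssim n^{-1/2+3\eta}.$$
Markov's inequality gives the required bound. No step used $\theta$, because $U$ is sufficient. □

Extend $\mathsf X'_{j_1}$, by its conditional law under $\theta_0$, to a Brownian motion $B$ and the path $X^{\theta_0}$. Let $L'=e^{\theta_0}\ell_{\tau_{\theta_0}}$ be the occupation density of this path. By Lemma 7 and (5.10), outside an event of probability $o(1)$,
$$\|(\hat\Sigma-\Sigma[\theta_0,L'])h\|_2\le Cn\gamma\|\hat L-L'\|_2\lesssim n^{1/2-7\eta}.$$
By (5.4) with $\lambda=c_n$, we may replace $\hat\Sigma$ by $\Sigma[\theta_0,L']$ in (5.15).

The original skeleton is now a randomization of $(V,U,B)$ which does not involve $\theta$, and the last observation does not depend on it. We drop it. Since $U$ is independent of $B$ given $V$, we can merge it with the last observation. Thus $\mathcal E_n\approx\mathcal H_n$, where

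$$\mathcal H_n=\big(V,\ B,\ \mathcal N(\Sigma[\theta_0,e^{\theta_0}\ell_{\tau_{\theta_0}}]-c_n)\big)\quad\text{restricted to }\{T_D\le\tau_{\theta_0}\}.\tag{5.18}$$

Here $B$ is a Brownian motion independent of $V$, and we used (3.2) to change the event.

### 5.7. Reduction of the Gaussian experiment

By (3.2), we may restrict $\mathcal G_n$ to $\{\inf_D\ell_T\ge1/\log n\}$ instead of the covering event. Note that $\Psi_n(\theta)=2\,\mathrm{Op}(\sqrt J,\sigma/\sqrt n)e^{\theta/2}$. Locally at any $\theta_0$, and uniformly in $x$,

$$\Psi_n(\theta)-\Psi_n(\theta_0)=e^{\theta_0/2}Q_0h+O(\gamma^2+\gamma n^{-s/2}).\tag{5.19}$$

To see this, first replace $\sigma$ by $\sigma_0$ in the operator. The change in the kernel has integral zero and relative size $O(\gamma)$, so its effect on a Hölder function is $O(\gamma n^{-s/2})$. Next use $2(e^{\theta/2}-e^{\theta_0/2})=e^{\theta_0/2}h+O(\gamma^2)$. Finally, commuting $e^{\theta_0/2}$ with $Q_0$ costs $O(\gamma n^{-s/2})$. The remainder in (5.19) is $o(n^{-1/2})$, hence negligible in (2.5).

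Split $Y$ into conditionally independent copies $Y^1$ and $Y^2$, each with twice the noise variance. Since $\Psi_n(\theta)=\sqrt2e^{\theta/2}+O(n^{-s/2})$, averages of $\ell_T^{-1/2}dY^1$ over intervals of length $n^{-1/(2s+1)}$ give a pilot $\hat\theta$. By (5.19), $Y^2$ may be replaced by $\mathcal N(\frac12\Sigma[\hat\theta,e^{\hat\theta}\ell_T])$.

Since $\inf J>0$, the argument at the end of Lemma 6 shows that this operator is $\succeq2c_n$ w.o.p. Split off an observation $V$ of type $\mathcal N(c_n)$, which is independent of everything else, and define $\theta_0$ from it as in Section 5.5. By Lemma 4,
$$\|\Sigma[\hat\theta,e^{\hat\theta}\ell_T]-\Sigma[\theta_0,e^{\theta_0}\ell_T]\|\lesssim n^{3/4},$$
so (5.4) lets us replace $\hat\theta$ by $\theta_0$ in the remaining part. Nothing depends on $Y^1$ any longer, and we linearize it at $\theta_0$. This gives
$$\mathcal G_n\approx\big(V,\ B,\ T,\ \mathcal N(\Sigma[\theta_0,e^{\theta_0}\ell_T]-c_n)\big).$$

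It remains to remove $T$. With $L'=e^{\theta_0}\ell_{\tau_{\theta_0}}$ as before,
$$|\tau_\theta-\tau_{\theta_0}|\le C\Big|\int(e^h-1)L'\Big|\le C\Big|\int hL'\Big|+C\gamma^2 .$$
Approximate $L'$ by constants on intervals of length about $n^{-1/4}$. By (3.1) and (5.14), the right-hand side is $\lesssim n^{-3/8+\eta/2}$, which is $o(n^{-1/3})$. We may thus give $T$ the law of $\tau_{\theta_0}+n^{-1/3}\xi$.

By (3.1) and the occupation formula,
$$\|\ell_T-\ell_{\tau_{\theta_0}}\|_2^2\le|T-\tau_{\theta_0}|\,\|\ell_T-\ell_{\tau_{\theta_0}}\|_\infty\lesssim n^{-1/2}.$$
So (5.4) lets us replace $\ell_T$ by $\ell_{\tau_{\theta_0}}$, and (3.2) lets us pass to the event $\{T_D\le\tau_{\theta_0}\}$. Now $T$ carries no information and can be dropped. Hence $\mathcal G_n\approx\mathcal H_n$. Normalizing the restricted laws proves (i) when $\mathscr H=\{0\}$.

### 5.8. Completion of the proof of Theorem 2

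*The drift.* In both experiments, a drift multiplies the law by the density $\mathscr D$ of (2.1), which is uniformly bounded in $L_2$. Let $t_i$ be the times of $\mathsf X_0$, and define
$$\log\mathscr D_0=\sum_ib(t_i,X_{t_i})e^{\theta(X_{t_i})}\big\{X_{t_{i+1}}-X_{t_i}-\tfrac12b(t_i,X_{t_i})(t_{i+1}-t_i)\big\}.$$

Evaluate this on $X^{\theta'}$, where $\|\theta'-\theta\|_\infty\le\gamma$. It is the sum of an integral against $dB_u$ and an integral against $du$, with bounded adapted integrands. By Assumptions 1 and 2, these integrands converge in $L_2(du\otimes P)$ to those of (2.1), uniformly in $(\theta,\theta',b)$. So $\mathscr D_0-\mathscr D\to0$ in probability, both in $\mathcal E_n$ (with $\theta'=\theta$) and in $\mathcal H_n$ (with $\theta'=\theta_0$).

All our kernels between $\mathcal E_n$ and $\mathcal H_n$ leave $\mathsf X_0$ unchanged. Their errors therefore still tend to zero after both laws are multiplied by $\mathscr D_0\wedge A$, for fixed $A$. The kernels between $\mathcal H_n$ and $\mathcal G_n$ leave $B$ unchanged, so there we may multiply by $\mathscr D\wedge A$. Letting $n\to\infty$ and then $A\to\infty$ proves (i).

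*Proof of* (ii). We may assume $1<s\le2$. The kernel $K$ is even and has integral $1-2^{-1/2}$, so $\Psi_n(\theta)=\sqrt2/\sigma+O(n^{-s/2})$. The Kullback–Leibler divergence between the laws in $\mathcal G_n$ and in $\mathcal W_n$ is then $O(n^{1-s})$, and (i) concludes. □

## 6. Further remarks

### 6.1. What the regression analogy misses

For $1/2<s\le1$, the bandwidth $n^{-1/(2s+1)}$ used in estimation is much larger than $n^{-1/2}$. At that resolution the filter acts almost as a constant. The failure of the white noise model comes from the perturbations of Section 4.2, which are far too small to affect an estimation rate but can be detected by a test. This is why rate calculations do not reveal the threshold $s=1$.

### 6.2. Scope of the assumptions

The conditioning, and the assumption that $\sigma$ is known outside $D$, ensure that white noise data can be split off wherever $\theta$ is unknown. We have not treated a coefficient that is unknown near the extreme values of the path, where the local time vanishes. Theorem 1(i) concerns the experiment $\mathcal G_n$; we do not identify an equivalent experiment for $s\le1/2$.

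## Appendix 1

### A.1. Proof of Lemma 1

(i) The Laplace transform $G_\lambda$ of $t\mapsto q_t$ is the Green function of $\lambda(1+g)-\frac12\partial^2$. With $\mu=\sqrt{2\lambda}$ and $G^0(x,y)=\mu^{-1}e^{-\mu|x-y|}$, we have
$$G_\lambda=\sum_{l\ge0}(-\lambda)^lG^0(gG^0)^l .$$

Put $a=1+d$ and $a'=a-1/a$, and consider the region $\operatorname{Re}\mu\ge\max(a,|\operatorname{Im}\mu|/2)$. There $|\mu|\le3\operatorname{Re}\mu$ and $\operatorname{Re}\mu-a'\ge a^{-2}\operatorname{Re}\mu$. Hence
$$\int|\lambda G^0(x,z)g(z)|\,e^{-a'|z-y|}dz\le3a^2\|g\|_\infty\,e^{-a'|x-y|}.$$
The $l$th term of the series is thus at most $(3a^2\|g\|_\infty)^l|\mu|^{-1}e^{-a'd}$. Its derivative in $x$ obeys the same bound multiplied by $|\mu|$. Since $3a^2\|g\|_\infty\le1/2$, the series continues $G_\lambda$ analytically to the region.

Invert the Laplace transform along $\mu=\max(a,|z|/2)+iz$, $z\in\mathbb R$. On this contour $d\lambda=\mu\,d\mu$ and
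$$|e^\lambda|\,e^{-a'd}\le e^{a^2/2-a'd}\,e^{-3z^2/8}\le C\varphi(d)\,e^{-3z^2/8}.$$
This gives the bound on the derivative, and shows that the terms $l\ge2$ contribute $O(a^4\|g\|_\infty^2\varphi(d))$.

The term $l=0$ gives $\varphi(d)$. The term $l=1$ is $-\frac12\int e^{-\mu r}g(u)\,du$, with $r=|x-u|+|u-y|$. The inverse transform of $e^{-r\sqrt{2\lambda}}$ at time one is $r\varphi(r)$, so this term gives $-\varphi(d)\int R^1_{x,y}g$.

(ii) Rescale time by $t$ and space by $v$. Then $g=e^{\theta-\vartheta}-1$ is $O^*(\epsilon)$ within distance $\log^4n$ of $x$. Replace it beyond that distance by its boundary values. By the strong Markov property at the exit time and the Gaussian upper bound, the densities at $y$ change by $O(e^{-c\log^8n})$. This is negligible compared with $n^{-2}\varphi(d)$. Now apply (i), and expand $p=q\,(1+g(y))$ using $g=\theta-\vartheta+O^*(\epsilon^2)$. □

### A.2. Proof of Lemma 5

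Write $w=w_j$, $a(t)=(X_t-u)/v$, $a_i=a(iw^2)$ and $\bar F(a)=\mathrm EF(a,\xi)$. The function $(e^{k^2/2}-1)^{-1}-2/k^2$ is smooth, and it and all its derivatives are integrable. It is therefore the Fourier transform of a bounded, rapidly decreasing function $Z$. Put $F_1=\bar F+Z*\bar F$. Then $|F_1(a)|\le C(1+|a|)^{-3}$, and taking Fourier transforms shows that
$$F_1-\mathsf P_1F_1=\bar F-\int_0^1\mathsf P_t\bar F\,dt .$$

Consequently the variables
$$\zeta_i=F(a_i,a_{i+1}-a_i)-w^{-2}\int_{iw^2}^{(i+1)w^2}\bar F(a(t))\,dt+F_1(a_{i+1})-F_1(a_i)$$
would be martingale increments if $X$ were a Brownian motion with variance $\sigma^2(u)$.

By (3.3), the transition laws of $X$ from $x_i$ over times at most $w^2$ are within $O^*(w^s(1+|a_i|))$ of those Brownian laws in total variation. W.o.p., both processes move by at most $w\log n$ during one step. Hence
$$|\zeta_i|\lesssim(1+|a_i|)^{-3},\qquad|\mathrm E(\zeta_i\mid x_i)|\lesssim w^s(1+|a_i|)^{-2}+n^{-2}.$$
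For a regular skeleton, $\sum_i(1+|a_i|)^{-2}\lesssim1/w$. Burkholder's inequality, applied with arbitrarily high moments, gives
$$\sum_i\zeta_i=O^*(w^{-1/2}+w^{s-1})=O^*(w^{-1/2}).$$

The terms in $F_1$ telescope. By the occupation formula and (3.1), and since $1-t^*\le n^{-1/2}$,
$$\frac1v\int_0^{t^*}\bar F(a(t))\,dt=\int\bar F(a)L(u+va)\,da+O^*(n^{-1/4})=L(u)\int\bar F+O^*(w^{1/2}).$$
Multiplying $\sum_i\zeta_i$ by $w^2/v$ completes the proof. □
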